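\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{End-to-End Guarantees and Near-Minimax Rates\\ for Density-Ratio Particle Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-ratio particle transport learns a generator by alternating two steps: fit a discriminator between the particles and the data, then move the particles along its gradient. We bound the total error of this procedure for every smooth, strictly convex choice of $f$-divergence and Bregman score. The network class may be nonconvex, and the same data and particles are reused at every step. We require that each fit nearly minimizes its empirical loss, and that the networks obey a $C^2$ bound that decays over the iterations.

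When the population gradient flow is regular and converges exponentially, we prove an oracle inequality whose constants do not depend on the dimension. We then consider $\beta$-H\"older densities bounded away from zero on the $m$-dimensional torus, with $m\ge2$ and non-integer $\beta>1$, where nothing is assumed about the dynamics. With $n^2$ particles and a gradient penalty evaluated at the initial particles, $\mathcal O(\log n)$ Euler steps of constant size give quadratic Wasserstein error $\mathcal O(n^{-(\beta+1)/(2\beta+m)}\log n)$ from $n$ observations. This is the minimax rate up to one logarithm. Both results rest on a monotonicity property of fitted discriminators.
\end{abstract}

\section{Introduction}

An implicit generative model is a map that turns simple noise into samples from a distribution known only through data. The basic statistical question is how far the learned distribution is from the target. For generative adversarial networks (GANs), sharp answers are available once a global solution of the min-max problem is granted \cite{liang,sal}. For diffusion models they are available because training is a regression problem whose target is fixed in advance \cite{oko}.

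Particle methods driven by a discriminator \cite{johnson,vgrow,source,ept} avoid the min-max problem, but each of their fitting problems depends on all the earlier fits. Gao, Huang, Jiao and Liu \cite{source} organized these methods into a framework called UnifiGem. It discretizes the gradient flow of an $f$-divergence by the forward Euler method and estimates the velocity by deep density-ratio fitting. They studied three errors separately: the convergence of the flow, the discretization, and the $L^2$ error of one fitted ratio.

These three bounds cannot be combined into a guarantee for the output, for the following reasons.
\begin{itemize}
\item The particles follow the gradient of the fitted ratio, which an $L^2$ bound does not control.
\item The discretization bound assumes that the velocity is Lipschitz in the current distribution. A fit over a nonconvex network class need not even be continuous in its input. The Euler scheme can break down even with exact ratios \cite{xuli}.
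\item After one step the particles depend on each other and on the data, so they are no longer an i.i.d.\ sample from a regular density.
\end{itemize}

In this paper we analyze the complete sample-level procedure. The starting observation is that the particles enter the training loss only through the average of the discriminator, and they then descend the gradient of that same discriminator. Minimizing the loss therefore makes the velocity a monotone function of the particle positions, up to a curvature term. Monotonicity replaces the missing Lipschitz property. It allows us to compare the actual particles with ideal i.i.d.\ ones, and every probabilistic estimate is then made on the ideal particles.

We obtain two main results. Both assume near-minimization of each empirical loss and a decaying $C^2$ constraint on the networks.
\begin{itemize}
\item Theorem \ref{th:oracle} is an oracle inequality for the learned map, valid when the population flow is regular and converges exponentially. Its stochastic term is that of estimating the ratio itself, with no loss for differentiating it. For smooth positive targets on the torus that depend on $d$ unknown coordinates, it gives a rate whose exponent involves $d$ and not the ambient dimension (Corollary \ref{cor}).
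\item Theorem \ref{th:minimax} treats H\"older densities bounded away from zero on the torus, with no assumption on the dynamics. With a gradient penalty under the reference distribution, the procedure is minimax optimal in $\mathcal W_2$ up to a factor $\log n$, after only $\mathcal O(\log n)$ fits. This holds for every pairing of divergence and score.
\end{itemize}

\section{Notation, background and theory}

The sample space $\Omega$ is $\R^m$ or the torus $\TT^m=\R^m/2\pi\mathbb Z^m$ with its normalized Lebesgue measure. Functions on $\TT^m$ are identified with periodic functions, so that particles always move in $\R^m$. The reference distribution is $\mu$. The target is $\nu$, with density $p$. We write $\Id$ for the identity map and $\mathcal W_2$ for the quadratic Wasserstein distance.

For an integer $j$, let $\|u\|_{C^j}=\max_{i\le j}\sup|\nabla^iu|$, with Euclidean and operator norms. For non-integer $\gamma$, let $[u]_\gamma$ be the H\"older seminorm of the derivatives of order $\lfloor\gamma\rfloor$, and let $\|u\|_{C^\gamma}=\max(\|u\|_{C^{\lfloor\gamma\rfloor}},[u]_\gamma)$. Put $\|u\|^2_{H^1(\nu)}=\int(u^2+|\nabla u|^2)\,d\nu$. When no measure is shown it is the Lebesgue measure. We fix $B>1$ and set
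\[
\mathcal P_m(\beta,B)=\{\text{densities }p\text{ on }\TT^m:\ p\ge1/B,\ \|p\|_{C^\beta}\le B\}.
\]

\subsection{Gradient flows of $f$-divergences}

Let $f\in C^\infty(0,\infty)$ satisfy $f''>0$. The gradient flow of $\int p\,f(q/p)$ started at $\mu$ has densities $q_t$, the laws $(S_t)_\#\mu$, where
\begin{equation}\label{flow}
\frac{d}{dt}S_t=\mathbf v_t(S_t),\qquad S_0=\Id,\qquad \mathbf v_t=-f''(r_t)\nabla r_t,\qquad r_t=q_t/p.
\end{equation}
See \cite{ags,source}. The $\chi^2$, KL, JS and logD divergences used in \cite{source} are all of this type.

\subsection{Density-ratio fitting and gradient penalties}

Let $g\in C^\infty(0,\infty)$ satisfy $g''>0$. The Bregman score of a candidate ratio $R$ is
\[
\E_p[g'(R)R-g(R)]-\E_q[g'(R)].
\]
Least-squares fitting and logistic regression are two examples. Adding an affine function to $g$ changes the score by a constant, so we assume $g(1)=g'(1)=0$.

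We parameterize the discriminator by the potential $\varphi=g'(R)$. Let $h$ be the convex conjugate of $g$, and let $\omega=(f''/g'')\circ(g')^{-1}$. Then $R=h'(\varphi)$, the score equals $\E_p[h(\varphi)]-\E_q[\varphi]$, and the velocity is
\[
-f''(R)\nabla R=-\omega(\varphi)\nabla\varphi .
\]
Our potentials take values in $\mathcal I=g'([\frac1{2B},2B])$. We extend $h$ and $\omega$ smoothly from $\mathcal I$ to $\R$, with $h''$ and $\omega$ positive and constant outside a compact set. Note that $h(0)=0$ and $h'(0)=1$.

The data $X_1,\dots,X_n$ are i.i.d.\ from $\nu$. Independently, the initial particles $Y_0=(Y_0^j)_{j\le N}$ are i.i.d.\ from $\mu$, with $N\ge n\ge2$. Brackets $\av{\cdot}$ denote the average over the particle index $j$. For a particle configuration $Y$ and $\alpha\ge0$, the empirical score is
\begin{equation}\label{score}
\BB(\varphi;Y)=\frac1n\sum_{i=1}^nh(\varphi(X_i))-\av{\varphi(Y)}+\alpha\,\mathrm{Pen}(\varphi).
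\end{equation}
We consider two penalties:
\[
\mathrm{Pen}_{\rm data}(\varphi)=\frac1{2n}\sum_{i=1}^nh''(\varphi(X_i))|\nabla\varphi(X_i)|^2,
\qquad
\mathrm{Pen}_{\rm ref}(\varphi)=\frac12\av{|\nabla\varphi(Y_0)|^2}.
\]
The first is the weighted gradient penalty of \cite{source}. The second is evaluated at the initial particles.

\subsection{Monotonicity of fitted velocity fields}

The following deterministic inequality uses no convexity of the network class.

\begin{lemma}\label{lem:mono}
Let $\varphi,\psi\in C^2$ have Hessians whose eigenvalues are at least $-a$. Suppose that $\BB(\varphi;Y)\le\BB(\psi;Y)+\varepsilon$. Then, for every configuration $Z$,
\[
\av{(Y-Z)\cdot(\nabla\varphi(Y)-\nabla\psi(Z))}\ \ge\ \BB(\varphi;Z)-\BB(\psi;Z)-\varepsilon-a\av{|Y-Z|^2}.
\]
\end{lemma}

Think of $Y$ as the actual particles, $\varphi$ as the fit, and $\psi$ as a good discriminator for the ideal particles $Z$. If $\varphi$ is a poor discriminator for $Z$, its excess loss appears on the right with the sign that pulls $Y$ towards $Z$.

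\subsection{The penalized Euler scheme at the population level}

Let $\Omega=\TT^m$ and let $\mu$ be uniform. With $\mathrm{Pen}_{\rm ref}$, infinitely many samples and unrestricted potentials, fitting and moving give the recursion
\begin{equation}\label{pop}
-\alpha\Delta\varphi_k+p\,h'(\varphi_k)=q_k,\qquad
\cT_k=\Id-s\,\omega(\varphi_k)\nabla\varphi_k,\qquad
q_{k+1}=(\cT_k)_\#q_k,
\end{equation}
with $q_0=1$. The penalty recovers the two derivatives that an Euler step loses. As a result, the scheme converges to the exact target with a fixed step size.

\begin{proposition}\label{prop:pop}
Let $m\ge2$ and let $\beta>1$ be a non-integer. There are positive constants $\alpha,s_1,c_*,C_*$, depending only on $m,\beta,B,f,g$, with the following property. For all $p\in\mathcal P_m(\beta,B)$, $0<s\le s_1$ and $k\ge0$, the scheme \eqref{pop} is well defined, $\frac1{2B}\le q_k\le2B$, the potential $\varphi_k$ takes values in $g'([1/B,B])$, and
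\[
\|\varphi_k\|_{C^{\beta+2}}\le C_*,\qquad
\|\varphi_k\|_{C^2}+\|q_k-p\|_\infty\le C_*e^{-c_*ks}.
\]
\end{proposition}

\section{End-to-end guarantees for the particle algorithm}

Let $\HH\ni0$ be a class of $C^2$ functions, such as networks with a smooth activation. Given $A,\lambda>0$ and a step size $s\le1$, put
\[
a_k=Ae^{-\lambda ks},\qquad
\HH_k=\{\varphi\in\HH:\ \varphi(\Omega)\subset\mathcal I,\ \|\varphi\|_{C^2}\le a_k\}.
\]
The algorithm is the inner loop of \cite{source}, run over these classes.
\begin{itemize}
\item \textbf{For} $k=0,\dots,K-1$:
\begin{itemize}
\item Choose, measurably, any $\widehat\varphi_k\in\HH_k$ with $\BB(\widehat\varphi_k;Y_k)\le\inf_{\varphi\in\HH_k}\BB(\varphi;Y_k)+\varepsilon$.
\item Set $\widehat\cT_k=\Id-s\,\omega(\widehat\varphi_k)\nabla\widehat\varphi_k$ and $Y_{k+1}^j=\widehat\cT_k(Y_k^j)$.
\end{itemize}
\item \textbf{Return} the generator $\widehat G=\widehat\cT_{K-1}\circ\dots\circ\widehat\cT_0$.
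\end{itemize}
There is no sample splitting and no resampling. Some control of derivatives is needed, because for $\alpha=0$ the score sees only finitely many values of $\varphi$ and says nothing about its gradient at the particles.

We write $T=Ks$. The complexity of the class is measured by
\[
\VV=1+\log\big(\text{least number of $C^1$ balls of radius $1/N$ that cover }\HH_0\big).
\]
A concrete nonconvex example on $\TT^m$ is the class of two-layer sine networks
\[
\mathcal N_P=\Big\{\textstyle\sum_{l=1}^Pb_l\sin(z_l\cdot x+c_l):\ b_l,c_l\in\R,\ z_l\in\mathbb Z^m,\ |z_l|_\infty\le P\Big\}.
\]
There are at most $(2P+1)^{mP}$ choices of frequencies, and the sine and cosine coefficients of a function in $\HH_0$ are bounded by $2A$. Discretizing these coefficients gives
\begin{equation}\label{entropy}
\VV\le C_A\,mP\log(PN)\qquad\text{for }\HH=\mathcal N_P.
\end{equation}

\subsection{Propagation of errors}

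\begin{definition}
A \emph{comparison system} with defect $\vartheta\le1$ and variation $\Theta$ is a deterministic sequence of maps $S_k$, with $S_0=\Id$, and of potentials $\varphi_k:\Omega\to\mathcal I$, with $\|\varphi_k\|_{C^2}\le a_k$, such that
\begin{gather}
\big\|S_{k+1}-S_k+s\,\omega(\varphi_k(S_k))\nabla\varphi_k(S_k)\big\|_\infty\le\vartheta sa_k,\label{defect}\\
\textstyle\sum_k\|\varphi_{k+1}\circ S_{k+1}-\varphi_k\circ S_k\|_\infty\le\Theta.\label{variation}
\end{gather}
Its \emph{ideal particles} are $Z_k^j=S_k(Y_0^j)$. They are i.i.d.\ with law $\mu_k=(S_k)_\#\mu$.
\end{definition}

\begin{proposition}\label{prop:stab}
Fix $\theta\in(0,1]$. There are $s_0,C_0>0$ depending only on $f,g,B,A,\theta$, and $C$ depending also on $\lambda,\Theta$, such that the following holds for $s\le s_0$. Take a comparison system and deterministic $\psi_k\in\HH_k$. With $u=\varphi-\varphi_k$, define
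\[
\Gamma_k=\sup_{\varphi\in\HH_k}\Big\{\BB(\psi_k;Z_k)-\BB(\varphi;Z_k)+\theta\av{u(Z_k)^2}+C_0s\av{|\nabla u(Z_k)|^2}\Big\}.
\]
Then
\[
\E\|\widehat G-S_K\|^2_{L^2(\mu)}\le
C\Big[\vartheta^2+\Big(\sum_{k<K}s\|\nabla(\psi_k-\varphi_k)\|_{L^2(\mu_k)}\Big)^2+\sum_{k<K}s\,\E\Gamma_k+T\varepsilon+\frac{K\VV}N\Big].
\]
\end{proposition}

The actual particles do not appear in $\Gamma_k$. Each $\Gamma_k$ is the supremum of an empirical process over two independent i.i.d.\ samples.

\subsection{An oracle inequality}

\begin{theorem}\label{th:oracle}
Assume that the flow \eqref{flow} exists, that $1/B\le r_t\le B$, and that
\begin{equation}\label{regular}
\|g'(r_t)\|_{C^2}+\|\partial_tg'(r_t)\|_{C^1}\le Ae^{-\lambda t}\qquad(t\ge0).
\end{equation}
Then $S_\infty=\lim_{t\to\infty}S_t$ exists and pushes $\mu$ to $\nu$. Define the approximation error
\[
\eta=\max_{k<K}\ \inf_{\psi\in\HH_k}\|\psi-g'(r_{ks})\|_{H^1(\nu)}.
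\]
There are $s_0,C>0$, depending only on $f,g,B,A,\lambda$, such that for $s\le s_0$, $T\ge1$, $\alpha\ge0$ and either penalty,
\[
\E\,\mathcal W_2^2(\widehat G_\#\mu,\nu)\le\E\|\widehat G-S_\infty\|^2_{L^2(\mu)}
\le C\Big[e^{-2\lambda T}+T^2\eta^2+\frac{T\VV}n+\frac{K\VV}N+T\varepsilon+\alpha+s\Big].
\]
If also $\|\nabla\log q_t\|_{L^2(q_t)}\le D$ for all $t$, the last term $s$ can be replaced by $s^2(m+D)^2$.
\end{theorem}

Assumption \eqref{regular} concerns only the population flow, and not the iterates of the algorithm. The last statement gives a discretization error of order $s$ in $\mathcal W_2$, as in \cite{source}, without assuming that the velocity is Lipschitz in the distribution. The next result verifies \eqref{regular} for targets with a hidden low-dimensional structure.

\begin{corollary}\label{cor}
Let $\mu$ be uniform on $\TT^m$ and let $n\ge m$. Suppose that $p$ is a function $p_0\in\mathcal P_d(\gamma,B)$ of $d$ unknown coordinates, where $\gamma>3$ is a non-integer. Take $\alpha=0$, $\varepsilon\le1/n$, and
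\[
\HH=\mathcal N_P,\quad P=\big\lceil(n/m)^{\frac d{2\gamma-2+d}}\big\rceil,\quad s=\frac{s_0}n,\quad K=\Big\lceil\frac1s\Big(1+\frac{\log n}{2\lambda}\Big)\Big\rceil,\quad N=nK.
\]
For suitable $A,\lambda,s_0,C$ depending only on $d,\gamma,B,f,g$,
\[
\E\,\mathcal W_2^2(\widehat G_\#\mu,\nu)\le C\,(m/n)^{\frac{2(\gamma-1)}{2(\gamma-1)+d}}\log^2n.
\]
\end{corollary}

For comparison, the classical minimax squared error for the gradient of a $C^\gamma$ function of $d$ variables is $n^{-2(\gamma-1)/(2\gamma+d)}$ \cite{stone}. The rate in the corollary is faster by a power of $n$.

\subsection{The minimax rate with logarithmically many steps}

\begin{theorem}\label{th:minimax}
Let $m\ge2$, let $\beta>1$ be a non-integer, and let $\mu$ be uniform on $\TT^m$. There are positive constants $\alpha,s,A,\lambda,C$, depending only on $m,\beta,B,f,g$, such that the following holds for all $n\ge2$. Use the penalty $\mathrm{Pen}_{\rm ref}$, and set
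\[
K=\Big\lceil\frac{\log n}{2\lambda s}\Big\rceil,\qquad N=n^2,\qquad\varepsilon\le\frac1n,\qquad J=\big\lceil n^{1/(2\beta+m)}\big\rceil.
\]
Let $\HH$ be any class such that
\begin{itemize}
\item[(i)] every trigonometric polynomial of degree at most $2J$ in each variable, with $C^2$ norm at most $A$, is within $1/n$ of some element of $\HH$ in $C^2$;
\item[(ii)] $\VV\le\Lambda J^m\log n$ for some $\Lambda\ge1$.
\end{itemize}
Then
\[
\sup_{p\in\mathcal P_m(\beta,B)}\E\,\mathcal W_2^2(\widehat G_\#\mu,\nu)\ \le\ C\Lambda\,n^{-\frac{2(\beta+1)}{2\beta+m}}\log^2n.
\]
\end{theorem}

Every estimator has worst-case risk at least $c\,n^{-2(\beta+1)/(2\beta+m)}$ on this class. This is the lower bound of \cite{nwb}, whose periodic version we recall in the appendix. The error in $\mathcal W_2$ is thus optimal up to a factor $\log n$.

By \eqref{entropy}, the networks $\mathcal N_P$ with $P=(4J+1)^m$ satisfy (i) and (ii) with $\Lambda$ independent of $n$. So does the linear space of trigonometric polynomials of degree at most $2J$, for which every fit is a convex program. Gao et al.\ asked how the choices of energy and ratio estimator affect performance. On these classes, every choice attains the optimal exponent once it is penalized.

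\section{Related works}

The algorithm comes from \cite{source}, with precursors in \cite{johnson,vgrow}. The later version \cite{ept} again treats the three errors separately, and states the Lipschitz assumption on the velocity explicitly. Xu and Li \cite{xuli} showed that forward Euler with exact ratios can fail through loss of regularity. Liu et al.\ \cite{liu} stressed that an accurate ratio can have an inaccurate gradient, and proposed estimating the velocity locally instead.

Several convergence results concern explicit velocity fields. MMD flow is analyzed in \cite{arbel}. Sobolev descent \cite{mroueh} uses a kernel critic with a gradient penalty, and Tian et al.\ \cite{tian} prove its convergence under a source condition along the trajectory. Han et al.\ \cite{han} prove consistency of a particle scheme with a Lipschitz velocity. St\'ephanovitch and Aamari \cite{sa} give lower bounds and local exponential rates for population drifting flows. Minimax rates are known for solutions of GAN objectives \cite{liang,sal}, and nearly minimax rates for diffusion models \cite{oko}. We know of no earlier oracle inequality or minimax rate for the full iteration driven by fitted density-ratio networks.

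Our proofs borrow several ideas. Lemma \ref{lem:mono} is a quantitative form of the classical fact that a supremum of semiconvex functions is semiconvex. Comparing particles with a smooth solution is the modulated energy method. Its closest use is by Gallou\"et, M\'erigot and Natale \cite{gmn}, for a Moreau--Yosida particle scheme with a known energy. Proposition \ref{prop:pop} is a discrete-time, semilinear counterpart of the convergence theory for Coulomb flows in \cite{bv,cccf}, from which we take the maximum principle along trajectories. The logarithmic Hessian estimate is used as for the two-dimensional Euler equations \cite{mb}. The statistical part uses offset inequalities as in \cite{lrs} and heat-kernel smoothing as in \cite{ast}.

\section{Conclusion and future work}

Empirical risk minimization makes density-ratio particle transport stable, even when the fitted network depends discontinuously on the particles. This yields an oracle inequality for the whole procedure and, with a gradient penalty, a near-minimax generator made of $\mathcal O(\log n)$ residual maps.

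The results have clear limits. We assume that each fit is solved to accuracy $\varepsilon$, and we do not analyze stochastic gradient training. The $C^2$ constraint excludes ReLU networks, and the tuning parameters depend on the smoothness class. The minimax rate is proved for $\mathrm{Pen}_{\rm ref}$, while $\mathrm{Pen}_{\rm data}$ is covered only by Theorem \ref{th:oracle}. Targets supported on a manifold and the optional outer loop of \cite{source} are not treated.

\appendix
\section{Appendix}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

\subsection{Proof of Lemma \ref{lem:mono}}
\begin{proof}
Put $U=Y-Z$. For each particle, Taylor's formula gives
\[
U\cdot\nabla\varphi(Y)\ge\varphi(Y)-\varphi(Z)-\tfrac a2|U|^2,\qquad
-U\cdot\nabla\psi(Z)\ge\psi(Z)-\psi(Y)-\tfrac a2|U|^2.
\]
Add the two inequalities and average. The configuration enters \eqref{score} only through its linear term, so
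\[
\av{(\varphi-\psi)(Y)-(\varphi-\psi)(Z)}=[\BB(\varphi;Z)-\BB(\psi;Z)]-[\BB(\varphi;Y)-\BB(\psi;Y)].
\]
The last bracket is at most $\varepsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pop}}

We use the $W^{2,r}$ and Schauder estimates for the Laplacian \cite{gt}. We also use interpolation in H\"older spaces and the following bounds for smooth $F$ \cite[Appendix A]{horm}:
\[
\|uv\|_{C^\gamma}\le C(\|u\|_\infty\|v\|_{C^\gamma}+\|v\|_\infty\|u\|_{C^\gamma}),\qquad
\|F(u)\|_{C^\gamma}\le C_{F,\|u\|_\infty}(1+\|u\|_{C^\gamma}).
\]
Finally, splitting the singular integral for $\nabla^2\Delta^{-1}$ at radius $\delta$ gives the standard estimate \cite[Chapter 4]{mb}
\begin{equation}\label{log}
\|\nabla^2u\|_\infty\le C\big(\|\Delta u\|_\infty\log(e/\delta)+\delta^{1/2}[\Delta u]_{1/2}\big),\qquad0<\delta\le1.
\end{equation}

\begin{proof}
\textbf{Step 1: the elliptic equation and the choice of $\alpha$.}
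For a density $q\in C^{1/2}$, define
\[
\mathcal E(q)=\max_{u\in H^1}\Big\{\int uq-\int h(u)p-\frac\alpha2\int|\nabla u|^2\Big\}.
\]
The functional is strongly concave. Its maximizer $\varphi$ is the unique solution of $-\alpha\Delta\varphi+ph'(\varphi)=q$, and it lies in $C^{5/2}$. Write the equation as
\[
-\alpha\Delta\varphi+\kappa\varphi=q-p,\qquad\kappa=p\int_0^1h''(t\varphi)\,dt\in[c,C].
\]
The maximum principle gives $\|\varphi\|_\infty\le C\|q-p\|_\infty$. Also $\int\kappa\varphi=0$, so $\varphi$ vanishes somewhere and satisfies a Poincar\'e inequality. Hence, with $C$ independent of $\alpha$,
\begin{equation}\label{ell}
\|\varphi\|_{C^{7/4}}+\|\Delta\varphi\|_\infty\le\frac C\alpha\|q-p\|_\infty,\qquad\|\varphi\|_{L^2}\le C\|\nabla\varphi\|_{L^2}.
\end{equation}
Define
\[
b=\alpha^{-1}\omega(\varphi)\,p\,h'(\varphi)+\omega'(\varphi)|\nabla\varphi|^2.
\]
If $\frac1{2B}\le q\le2B$, then \eqref{ell} gives $\alpha b/\omega(\varphi)=p+\mathcal O(1/\alpha)$. We fix $\alpha$ so large that, for every such $q$,
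\begin{equation}\label{alpha}
|\alpha b/\omega(\varphi)-p|\le\frac1{4B},\qquad\varphi(\TT^m)\subset g'([1/B,B]).
\end{equation}
From now on constants may depend on $\alpha$, but not on $s$ or $k$.

Let $F'=\omega$, so that $\cT_k=\Id-s\nabla(F\circ\varphi_k)$. Put $M_k=\|\nabla^2(F\circ\varphi_k)\|_\infty$. If $sM_k\le1/2$, then $\cT_k$ is a diffeomorphism and
\[
\det\nabla\cT_k=1-s\Delta(F\circ\varphi_k)+s^2\rho_k,\qquad
\rho_k=\sum_{i=2}^m(-s)^{i-2}e_i\big(\nabla^2(F\circ\varphi_k)\big).
\]
Here $e_i$ is the $i$th elementary symmetric function of the eigenvalues. The equation for $\varphi_k$ gives $\Delta(F\circ\varphi_k)=b_k-\omega(\varphi_k)q_k/\alpha$. With $\sigma_k=1/q_k$, the change of variables formula becomes
\begin{equation}\label{sigma}
\sigma_{k+1}\circ\cT_k=(1-s\tilde b_k)\,\sigma_k+s\,\omega(\varphi_k)/\alpha,\qquad\tilde b_k=b_k-s\rho_k.
\end{equation}

\textbf{Step 2: the induction hypothesis and pointwise bounds.}
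Let $L\ge e$ be a number to be chosen, and take $s\le c_1L^{-2}$ with $c_1$ a small constant. Suppose that
\begin{equation}\label{ind}
\tfrac1{2B}\le\sigma_j\le2B,\qquad[\sigma_j]_{1/2}\le L\qquad(j\le k).
\end{equation}
This holds for $k=0$. In Steps 2--4 we take $j\le k$, and \emph{no constant depends on $L$}.

Schauder's estimate gives $\|\varphi_j\|_{C^{5/2}}\le CL$. Therefore
\[
M_j\le C\|\varphi_j\|_{C^2},\qquad sM_j\le\tfrac12,\qquad\|\rho_j\|_\infty\le C\|\varphi_j\|_{C^2}^2,\qquad\|\rho_j\|_{C^{1/2}}\le CL^2.
\]
For small $c_1$, \eqref{alpha} now gives $\alpha\tilde b_j/\omega(\varphi_j)\in[\frac1{2B},2B]$ and $s\tilde b_j\le1$. In particular $b_j$ and $\tilde b_j$ are bounded below by a constant $\underline b>0$. The right side of \eqref{sigma} is a convex combination of $\sigma_j$ and $\omega(\varphi_j)/(\alpha\tilde b_j)$. This proves the pointwise bounds in \eqref{ind} for $k+1$.

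\textbf{Step 3: exponential decay.}
The functional defining $\mathcal E$ vanishes at $u=0$. Its second-order expansion at $\varphi_j$, together with \eqref{ell}, gives
\[
c\|\varphi_j\|_{H^1}^2\le\mathcal E(q_j)\le C\|\nabla\varphi_j\|_{L^2}^2.
\]
Strong concavity also gives
\[
\mathcal E(q_{j+1})\le\mathcal E(q_j)+\int(\varphi_j\circ\cT_j-\varphi_j)q_j+\sup_u\Big\{\int(u\circ\cT_j-u)q_j-\frac\alpha2\|\nabla u\|_{L^2}^2\Big\}.
\]
By Taylor's formula the first integral is at most $(-cs+Cs^2L)\|\nabla\varphi_j\|^2_{L^2}$. For $0\le t\le1$, the map $(1-t)\Id+t\cT_j$ is a diffeomorphism with Jacobian at least $2^{-m}$. Hence
\[
\int(u\circ\cT_j-u)q_j\le Cs\|\nabla u\|_{L^2}\|\nabla\varphi_j\|_{L^2},
\]
and the supremum is at most $Cs^2\|\nabla\varphi_j\|^2_{L^2}$. For small $c_1$ we obtain $\mathcal E(q_{j+1})\le(1-cs)\mathcal E(q_j)$. Interpolating between $L^2$ and $C^{7/4}$ yields
\begin{equation}\label{lowdecay}
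\|\varphi_j\|_{C^{3/2}}\le Ce^{-cjs}.
\end{equation}

Next let $w_j=\sigma_j-1/p$. By \eqref{sigma},
\[
w_{j+1}\circ\cT_j=(1-s\tilde b_j)w_j+s\Big(\frac{\omega(\varphi_j)}\alpha-\frac{\tilde b_j}p\Big)+\Big(\frac1p-\frac1{p\circ\cT_j}\Big).
\]
Since $h'(0)=1$ and $p$ is Lipschitz, the last two terms are bounded by $Cs(\|\varphi_j\|_{C^1}+s\|\rho_j\|_\infty)$. Moreover,
\[
s\|\rho_j\|_\infty\le Cs\|\varphi_j\|_{C^{3/2}}\|\varphi_j\|_{C^{5/2}}\le CsLe^{-cjs}\le Ce^{-cjs}.
\]
Thus $\|w_{j+1}\|_\infty\le(1-s\underline b)\|w_j\|_\infty+Cse^{-cjs}$. After decreasing $c$, this and \eqref{ell} give
\begin{equation}\label{supdecay}
\|q_j-p\|_\infty+\|\Delta\varphi_j\|_\infty\le Ce^{-cjs}.
\end{equation}

\textbf{Step 4: closing the induction.}
We have $[\tilde b_j]_{1/2}\le C+CsL^2\le C$. So \eqref{sigma} gives
\[
[\sigma_{j+1}\circ\cT_j]_{1/2}\le(1-s\underline b)[\sigma_j]_{1/2}+C_2s
\]
for a constant $C_2$. The right side is at most $L_j:=\max([\sigma_j]_{1/2},C_2/\underline b,e)$.

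The equation for $\varphi_j$ gives $[\Delta\varphi_j]_{1/2}\le CL_j$. Apply \eqref{log} with $\delta^{1/2}=e^{-cjs}/L_j$, and use \eqref{lowdecay} and \eqref{supdecay}. After decreasing $c$ again,
\begin{equation}\label{c2decay}
\|\varphi_j\|_{C^2}\le Ce^{-cjs}\log L_j.
\end{equation}
The map $\cT_j^{-1}$ is $(1+2sM_j)$-Lipschitz, so $L_{j+1}\le(1+2sM_j)L_j$. Taking logarithms,
\[
\log L_{j+1}\le(1+Cse^{-cjs})\log L_j.
\]
Since $\sum_jse^{-cjs}\le C$, it follows that $L_{k+1}\le L_*$ for a constant $L_*$ independent of $L$. Choosing $L=L_*$ closes the induction. Now \eqref{supdecay} and \eqref{c2decay} give the claimed decay for all $k$.

\textbf{Step 5: higher regularity.}
By Schauder's estimate and \eqref{sigma}, each $\sigma_k$ lies in $C^\beta$. Suppose that $\sup_k\|\sigma_k\|_{C^\gamma}\le C$ for a non-integer $\gamma\in[1/2,\beta)$. We prove the same bound for any non-integer $\gamma'\le\beta$ with $\max(1,\gamma)<\gamma'<\gamma+1$, decreasing the upper bound on $s$ if necessary.

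Schauder's estimate gives $\|\varphi_k\|_{C^{\gamma+2}}\le C$. Interpolating with \eqref{lowdecay} gives $\|\varphi_k\|_{C^{\gamma'+1}}\le Ce^{-cks}$. Hence
\[
\|b_k\|_{C^{\gamma'}}+\|\omega(\varphi_k)\|_{C^{\gamma'}}\le C,\qquad\|\cT_k^{-1}-\Id\|_{C^{\gamma'}}\le Cse^{-cks}.
\]
Put $x_k=[\sigma_k]_{\gamma'}$. The Schauder and product estimates give
\[
\|\varphi_k\|_{C^{\gamma'+2}}+\|\rho_k\sigma_k\|_{C^{\gamma'}}\le C(1+x_k).
\]
By the Leibniz rule and interpolation,
\[
[(1-sb_k)\sigma_k]_{\gamma'}\le(1-s\underline b)x_k+Cs\|\sigma_k\|_{C^{\lfloor\gamma'\rfloor}}\le(1-\tfrac34s\underline b)x_k+Cs.
\]
For small $s$, \eqref{sigma} therefore gives $[\sigma_{k+1}\circ\cT_k]_{\gamma'}\le(1-\frac12s\underline b)x_k+Cs$.

If $\|\Psi-\Id\|_{C^{\gamma'}}\le\delta\le1$, the chain rule and interpolation give $[v\circ\Psi]_{\gamma'}\le(1+C\delta)[v]_{\gamma'}+C\delta\|v\|_\infty$. Taking $\Psi=\cT_k^{-1}$, we obtain
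\[
x_{k+1}\le(1+Cse^{-cks})\big((1-\tfrac12s\underline b)x_k+C_3s\big)
\]
for a constant $C_3$. So $\max(x_k,2C_3/\underline b)$ grows by a factor of at most $1+Cse^{-cks}$ at step $k$, and it stays bounded uniformly in $k$ and $s$.

Starting from $\gamma=1/2$, we reach $\gamma'=\beta$ after finitely many repetitions. A last Schauder estimate gives $\|\varphi_k\|_{C^{\beta+2}}\le C$.
\end{proof}

\subsection{A concentration inequality}

\begin{lemma}\label{lem:conc}
Let $\pi_n$ be the empirical measure of $n$ i.i.d.\ draws from $\pi$. Let $\mathcal G$ be a finite family of functions bounded by $b$, and let $\kappa>0$. There is a random variable $\Xi$ with $\E\Xi\le(2b+1/\kappa)\log(2|\mathcal G|)/n$ such that
\[
|(\pi_n-\pi)\xi|\le\kappa\,\pi\xi^2+\Xi\qquad\text{for all }\xi\in\mathcal G.
\]
For nonnegative functions, the choice $\kappa=1/(2b)$ gives $\pi_n\xi\le2\pi\xi+\Xi$ and $\pi\xi\le2\pi_n\xi+2\Xi$.
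\end{lemma}

\begin{proof}
Let $t=\min(\kappa,1/(2b))$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\big(nt[\pm(\pi_n-\pi)\xi-\kappa\pi\xi^2]\big)\le\exp\big(n(t^2-t\kappa)\pi\xi^2\big)\le1.
\]
Let $\Xi$ be the maximum of the square bracket over $\xi$ and the sign. Then $\E e^{nt\Xi}\le2|\mathcal G|$, and Jensen's inequality concludes the proof.
\end{proof}

Each $\HH_k$ contains a deterministic $2/N$-net for the $C^1$ norm with at most $e^{\VV-1}$ elements. We call it the net of $\HH_k$.

\subsection{Proof of Proposition \ref{prop:stab}}
\begin{proof}
\textbf{Step 1: one iteration.}
For each particle put $U_k=Y_k-Z_k$ and $\omega_k=\omega(\varphi_k(Z_k))$. Define
\[
y_k=\av{|U_k|^2/\omega_k},\qquad d_k=\av{|\nabla(\psi_k-\varphi_k)(Z_k)|^2}^{1/2}.
\]
The weights $\omega_k$ lie in $[c,C]$. They compensate for a mismatch between $f$ and $g$, and equal one when $f=g$.

Write $u$ and $\nabla u$ for the values at $Z_k$ of $\widehat\varphi_k-\varphi_k$ and of its gradient. The $C^2$ constraint gives
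\[
|\widehat\varphi_k(Y_k)-\varphi_k(Z_k)|\le a_k|U_k|+|u|,\qquad
|\nabla\widehat\varphi_k(Y_k)-\nabla\varphi_k(Z_k)|\le a_k|U_k|+|\nabla u|.
\]
By \eqref{defect}, $U_{k+1}=U_k-sW$, where
\[
W=\omega_k\big(\nabla\widehat\varphi_k(Y_k)-\nabla\varphi_k(Z_k)\big)+W',\qquad
W'=\big(\omega(\widehat\varphi_k(Y_k))-\omega_k\big)\nabla\widehat\varphi_k(Y_k)+\zeta,
\]
and $|\zeta|\le\vartheta a_k$. Therefore
\[
|W'|\le Ca_k(|U_k|+|u|+\vartheta),\qquad|W|\le C|\nabla u|+Ca_k(|U_k|+|u|+\vartheta).
\]
Expanding the square,
\begin{align*}
\av{|U_{k+1}|^2/\omega_k}-y_k={}&-2s\av{U_k\cdot(\nabla\widehat\varphi_k(Y_k)-\nabla\psi_k(Z_k))}-2s\av{U_k\cdot\nabla(\psi_k-\varphi_k)(Z_k)}\\
&-2s\av{U_k\cdot W'/\omega_k}+s^2\av{|W|^2/\omega_k}.
\end{align*}
We bound the four terms in order.
\begin{itemize}
\item By Lemma \ref{lem:mono}, the first is at most $2s[\BB(\psi_k;Z_k)-\BB(\widehat\varphi_k;Z_k)+\varepsilon]+Csa_ky_k$.
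\item The second is at most $Csd_k\sqrt{y_k}$.
\item By Young's inequality, the third is at most $s\theta\av{u^2}+Csa_k(y_k+\vartheta^2)$.
\item For suitable $C_0$ and $s\le s_0$, the fourth is at most $2C_0s^2\av{|\nabla u|^2}+s\theta\av{u^2}+Csa_k(y_k+\vartheta^2)$.
\end{itemize}
Since $\widehat\varphi_k\in\HH_k$, the definition of $\Gamma_k$ now gives
\begin{equation}\label{onestep}
\av{|U_{k+1}|^2/\omega_k}\le(1+Csa_k)y_k+Csd_k\sqrt{y_k}+Csa_k\vartheta^2+2s(\Gamma_k+\varepsilon).
\end{equation}

\textbf{Step 2: summation.}
Taking $\varphi=\psi_k$ shows that $\Gamma_k\ge0$. Replacing $\omega_k$ by $\omega_{k+1}$ on the left of \eqref{onestep} costs a factor $\exp(C\|\varphi_{k+1}\circ S_{k+1}-\varphi_k\circ S_k\|_\infty)$. By \eqref{variation}, the product of these factors is at most $e^{C\Theta}$. Also $\sum_ksa_k\le C$ and $y_0=0$. Hence $y_*=\max_{k\le K}y_k$ satisfies
\[
y_*\le C\Big[\sqrt{y_*}\sum_{k<K}sd_k+\vartheta^2+\sum_{k<K}s(\Gamma_k+\varepsilon)\Big].
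\]
We absorb $\sqrt{y_*}$ by Young's inequality and take expectations. Since $\E d_k^2=\|\nabla(\psi_k-\varphi_k)\|^2_{L^2(\mu_k)}$, Minkowski's inequality gives the asserted bound for $\E\av{|Y_K-Z_K|^2}$, without the term $K\VV/N$.

\textbf{Step 3: new samples.}
The Euler map of an element of $\HH_k$ is $(1+Csa_k)$-Lipschitz and moves points by at most $Csa_k$. Replacing the potential by a nearest point of the net changes this map by at most $Cs/N$. So $\widehat G$ is within $CK/N$, uniformly, of a member of a deterministic family of at most $e^{K(\VV-1)}$ compositions $G$. All of them satisfy $|G-S_K|\le C$.

Apply Lemma \ref{lem:conc} to the functions $|G-S_K|^2$ and the sample $Y_0$. This gives
\[
\E\|\widehat G-S_K\|_{L^2(\mu)}^2\le2\,\E\av{|Y_K-Z_K|^2}+CK\VV/N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}
\begin{proof}
By \eqref{regular}, $\|\mathbf v_t\|_\infty\le Ce^{-\lambda t}$. So $S_\infty$ exists and $\|S_T-S_\infty\|_\infty\le Ce^{-\lambda T}$. Also $r_t\to1$ uniformly, so $(S_\infty)_\#\mu=\nu$. The coupling $(\widehat G,S_\infty)_\#\mu$ proves the first inequality.

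Along the flow, \eqref{regular} gives
\[
\Big|\frac{d^2}{dt^2}S_t\Big|+\Big|\frac d{dt}g'(r_t(S_t))\Big|\le Ce^{-\lambda t}.
\]
Hence the flow maps at times $ks$, with $\varphi_k=g'(r_{ks})$, form a comparison system with $\vartheta\le Cs$ and $\Theta\le C$. Choose $\psi_k$ attaining the infimum in the definition of $\eta$, up to an error that we let tend to zero. The norms of $L^2(\mu_k)$ and $L^2(\nu)$ are equivalent, so the squared sum in Proposition \ref{prop:stab} is at most $CT^2\eta^2$.

It remains to bound $\E\Gamma_k$. Let $\nu_n$ and $\widehat\mu_k$ be the empirical measures of the data and of $Z_k$. Write $\|\cdot\|$ for the norm of $L^2(\mu_k)$. For $\varphi\in\HH_k$ put
\[
u=\varphi-\varphi_k,\qquad\xi=h(\varphi)-h(\varphi_k),\qquad\mathcal D(\varphi)=\nu\xi-\mu_ku.
\]
Since $d\mu_k=h'(\varphi_k)\,d\nu$ and $c\le h''\le C$,
\[
c\|u\|^2\le\mathcal D(\varphi)\le C\|u\|^2,\qquad\nu\xi^2\le C\|u\|^2.
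\]
Both penalties lie between $0$ and $Ca_k^2$ on $\HH_k$, so removing them changes $\Gamma_k$ by at most $C\alpha a_k^2$. Without the penalty,
\[
\BB(\varphi;Z_k)-\BB(\varphi_k;Z_k)=\mathcal D(\varphi)+(\nu_n-\nu)\xi-(\widehat\mu_k-\mu_k)u.
\]
For $\varphi=\psi_k$ this has expectation $\mathcal D(\psi_k)\le C\eta^2$. The remaining expression in $\Gamma_k$ is Lipschitz in $\varphi$ for the $C^1$ norm, so we may restrict the supremum to the net at a cost $C/N$.

On the net, four applications of Lemma \ref{lem:conc} give
\[
|(\nu_n-\nu)\xi|+|(\widehat\mu_k-\mu_k)u|+\theta\,\widehat\mu_ku^2+C_0s\,\widehat\mu_k|\nabla u|^2\le C'\theta\|u\|^2+2C_0s\|\nabla u\|^2+\Xi.
\]
Here $\E\Xi\le C_\theta\VV/n$, and $C'$ does not depend on $\theta$. Fix $\theta$ so small that $C'\theta\|u\|^2\le\mathcal D(\varphi)/2$. Then
\[
\E\Gamma_k\le C\Big(\eta^2+\alpha a_k^2+\frac\VV n\Big)+\sup_{\varphi\in\HH_k}\big\{2C_0s\|\nabla u\|^2-c\|u\|^2\big\}.
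\]
The supremum is at most $Csa_k^2$. Under the additional assumption, integration by parts gives
\[
\|\nabla u\|^2=-\int u\,(\Delta u+\nabla u\cdot\nabla\log q_{ks})\,d\mu_k\le2a_k(m+D)\|u\|,
\]
and the supremum is then at most $Cs^2a_k^2(m+D)^2$. Since $\sum_ksa_k^2\le C$, Proposition \ref{prop:stab} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

We use the tensor-product de la Vall\'ee Poussin mean $V_J$ on $\TT^d$ \cite{dl}. It is a convolution with a kernel of $L^1$ norm at most $3^d$, and $V_Ju$ is a trigonometric polynomial of degree at most $2J$ in each variable. For non-integer $\gamma>1$ it satisfies
\begin{equation}\label{vp}
\|V_Ju\|_{C^2}\le3^d\|u\|_{C^2},\qquad\|u-V_Ju\|_{C^1}\le C_{d,\gamma}J^{1-\gamma}\|u\|_{C^\gamma}.
\end{equation}

\begin{proof}
We construct the flow on the $d$ active coordinates. The ratio solves
\[
\partial_tr=p_0^{-1}\nabla\cdot\big(p_0\,rf''(r)\nabla r\big),\qquad r_0=1/p_0.
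\]
The maximum principle keeps $r$ in $[1/B,B]$, where the equation is uniformly parabolic. It therefore has a global classical solution, with a H\"older bound that is uniform in time \cite[Chapters III and V]{lsu}. The function $w=\int_1^r\tau f''(\tau)\,d\tau$ solves
\[
\partial_tw=rf''(r)\,(\Delta w+\nabla\log p_0\cdot\nabla w),
\]
with $\nabla\log p_0\in C^{\gamma-1}$. Iterating the parabolic Schauder estimates \cite[Chapter IV]{lsu} on time intervals of fixed length bounds $r_t$ in $C^\gamma$ for $t\ge0$, and in $C^{\gamma+1}$ for $t\ge1$.

By the Poincar\'e inequality,
\[
\frac d{dt}\int(r-1)^2p_0=-2\int rf''(r)|\nabla r|^2p_0\le-c\int(r-1)^2p_0.
\]
Interpolation gives $\|g'(r_t)\|_{C^\gamma}\le Ce^{-\lambda t}$ for some $\lambda>0$. Since $\gamma>3$, the equation gives the same bound for $\|\partial_tg'(r_t)\|_{C^1}$. These norms are unchanged when we view the functions on $\TT^m$. Uniqueness for the continuity equation with a Lipschitz velocity \cite[Section 8.1]{ags} shows that $r_tp$ is the density of $(S_t)_\#\mu$. Thus \eqref{regular} holds with constants independent of $m$.

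Let $J$ be the largest integer with $(4J+1)^d\le P$, and apply $V_J$ to $g'(r_{ks})$ in the active coordinates. The result lies in $\mathcal N_P$. By \eqref{vp}, it lies in $\HH_k$ once $A$ and $P$ exceed suitable constants, and then $\eta\le CP^{-(\gamma-1)/d}$. For smaller $P$, the choice $\psi=0$ gives the same bound.

By \eqref{entropy}, $\VV\le CmP\log n$. Also $T\le C\log n$ and $K\VV/N=\VV/n$. Theorem \ref{th:oracle} therefore bounds the error by
\[
C\big(P^{-2(\gamma-1)/d}+mP/n\big)\log^2n,
\]
and the choice of $P$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}
\begin{proof}
\textbf{Step 1: the comparison system.}
Take $\alpha,s_1,c_*,C_*$ from Proposition \ref{prop:pop}. Set $\lambda=c_*$ and $A=3^mC_*+1$. None of these constants depends on the step size $s\le s_1$, which we fix in Step 3.

Let $\varphi_k,\cT_k,q_k$ be given by \eqref{pop}, and let $S_k=\cT_{k-1}\circ\dots\circ\cT_0$. This is a comparison system with $\vartheta=0$ and $\Theta\le2\sum_ka_k\le C/s$. The maps $S_k$ converge uniformly to a map $S_\infty$, and $(S_\infty)_\#\mu=\nu$ because $q_k\to p$. Moreover,
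\[
\|S_K-S_\infty\|_\infty^2\le Ce^{-2\lambda Ks}\le C/n.
\]

Since the torus is bounded, we may assume that $n$ is large. By (i), choose $\psi_k\in\HH$ within $1/n$ of $V_J\varphi_k$ in $C^2$. For $k<K$ we have $e^{-\lambda ks}\ge n^{-1/2}$, so \eqref{vp} gives $\|\psi_k\|_{C^2}\le a_k$. It also gives
\begin{equation}\label{approx}
\|\psi_k-\varphi_k\|_{C^1}\le CJ^{-(\beta+1)}.
\end{equation}
The range of $\varphi_k$ lies in a fixed compact subset of the interior of $\mathcal I$. Hence $\psi_k\in\HH_k$ for large $n$.

\textbf{Step 2: the fluctuation of the data.}
For $\varphi\in\HH_k$, define $u$, $\xi$, $\nu_n$ and $\widehat\mu_k$ as in the proof of Theorem \ref{th:oracle}. The $C^2$ bounds give
\[
\|\nabla\xi\|_{L^2}\le C\|u\|_{H^1},\qquad\|\Delta\xi\|_\infty\le C.
\]
Put $t=J^{-2}$ and split $\xi=e^{t\Delta}\xi+\xi'$.

For the smooth part, Fourier expansion and the Cauchy--Schwarz inequality give
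\[
|(\nu_n-\nu)e^{t\Delta}\xi|\le\theta\|\nabla\xi\|_{L^2}^2+\frac1{4\theta}\sum_{z\in\mathbb Z^m\setminus\{0\}}\frac{e^{-2t|z|^2}}{|z|^2}\big|(\nu_n-\nu)e^{iz\cdot x}\big|^2.
\]
The sum does not depend on $\varphi$. Each squared empirical coefficient has expectation at most $1/n$, so the sum has expectation at most $CJ^{m-2}\log(eJ)/n$.

The remainder satisfies $\|\xi'\|_\infty\le t\|\Delta\xi\|_\infty\le Ct$. Since $(1-e^{-x})^2\le x$ for $x\ge0$, it also satisfies $\nu(\xi')^2\le Bt\|\nabla\xi\|_{L^2}^2$. Apply Lemma \ref{lem:conc} to $\xi'$ with $\kappa=\theta/t$. Together with the smooth part and (ii), this shows that on the net of $\HH_k$,
\begin{equation}\label{data}
|(\nu_n-\nu)\xi|\le C\theta\|u\|^2_{H^1}+\Xi_1,\qquad\E\Xi_1\le C_\theta\Lambda\,\frac{J^{m-2}\log n}n.
\end{equation}

\textbf{Step 3: the bound on $\Gamma_k$.}
The potential $\varphi_k$ minimizes $\varphi\mapsto\E\BB(\varphi;Z_k)$. Hence $\mathcal D(\varphi)=\E[\BB(\varphi;Z_k)-\BB(\varphi_k;Z_k)]$ satisfies
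\[
c\|u\|_{H^1}^2\le\mathcal D(\varphi)\le C\|u\|_{H^1}^2.
\]
With $\chi=\frac\alpha2(|\nabla\varphi|^2-|\nabla\varphi_k|^2)$, we have
\[
\BB(\varphi;Z_k)-\BB(\varphi_k;Z_k)=\mathcal D(\varphi)+(\nu_n-\nu)\xi-(\widehat\mu_k-\mu_k)u+(\widehat\mu_0-\mu)\chi.
\]
As before, we restrict the supremum in $\Gamma_k$ to the net at a cost $C/N$. Since $|\chi|\le C|\nabla u|$ and $q_k\le2B$, Lemma \ref{lem:conc} gives, on the net,
\begin{equation}\label{particles}
|(\widehat\mu_k-\mu_k)u|+|(\widehat\mu_0-\mu)\chi|+\theta\,\widehat\mu_ku^2+C_0s\,\widehat\mu_k|\nabla u|^2\le C(\theta+C_0s)\|u\|_{H^1}^2+\Xi_2,
\end{equation}
where $\E\Xi_2\le C_\theta\VV/N$.

The constants $C$ in \eqref{data} and \eqref{particles} do not depend on $\theta$ or $s$. Fix first $\theta$, and then $s\le\min(s_0,s_1)$, so small that the two multiples of $\|u\|^2_{H^1}$ add up to at most $\mathcal D(\varphi)$. Using \eqref{approx} to bound $\mathcal D(\psi_k)$, we obtain
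\[
\E\Gamma_k\le C\Big(J^{-2(\beta+1)}+\Lambda\frac{J^{m-2}\log n}n+\frac\VV N\Big).
\]

\textbf{Step 4: conclusion.}
The step size is now a constant, so $\Theta\le C$ and $T\le K\le C\log n$. Also $\VV/N\le C\Lambda\log n/n$, because $J^m\le Cn$. Proposition \ref{prop:stab} and \eqref{approx} give
\[
\E\,\mathcal W_2^2(\widehat G_\#\mu,\nu)\le\E\|\widehat G-S_\infty\|^2_{L^2(\mu)}\le C\Lambda\Big(J^{-2(\beta+1)}+\frac{J^{m-2}}n+\frac1n\Big)\log^2n.
\]
Since $m\ge2$, each term in the parentheses is at most $Cn^{-2(\beta+1)/(2\beta+m)}$.
\end{proof}

\paragraph{The lower bound on the torus.}
The bound of \cite{nwb} is stated on the cube, and the usual argument applies on $\TT^m$. Place rescaled copies $\phi_l=\phi(J(\cdot-x_l))$ of a smooth mean-zero bump in $J^m$ disjoint cells. For $\tau\in\{\pm1\}^{J^m}$ and small $c$, the density $p_\tau=1+cJ^{-\beta}\sum_l\tau_l\phi_l$ belongs to $\mathcal P_m(\beta,B)$. Testing against the Lipschitz function $J^{-1}\sum_l(\tau_l-\tau_l')\phi_l$ gives
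\[
\mathcal W_2(p_\tau,p_{\tau'})\ge\mathcal W_1(p_\tau,p_{\tau'})\ge c'J^{-\beta-1-m}\,\#\{l:\tau_l\ne\tau_l'\}.
\]
Two densities that differ in one cell have $\chi^2$-divergence at most $CJ^{-2\beta-m}\le C/n$. Assouad's lemma then bounds the worst-case expected $\mathcal W_2$ error of any estimator below by a multiple of $J^{-(\beta+1)}$.

\end{document}
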